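\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,natbib}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\overline{G}_N}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{o_{\P}}
\newcommand{\Op}{O_{\P}}
\newcommand{\pto}{\xrightarrow{\P}}
\newcommand{\ps}{\pi_\star}
\newcommand{\ks}{\kappa_\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\LARGE Leave-One-Out Variance Estimation for the GREG\\[6pt] with Arbitrary Covariates:\\[6pt] A Bias Formula and Extremal Populations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
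The generalized regression (GREG) estimator may be fitted on a number of covariates proportional to the sample size. Under a homoscedastic linear model, its leave-one-out variance estimator is known to be asymptotically model-unbiased for Gaussian covariates and Bernoulli sampling. We study how far this extends under the same model. For Bernoulli sampling with limiting rate $\pi\in(0,1)$, we derive the asymptotic bias for arbitrary covariates whose sample leverages are asymptotically at most $h<1$. The bias vanishes if the leverages are asymptotically equal. Otherwise it can have either sign. As $h\to0$, the extreme relative biases over all populations are $-\frac4{27}(1-\pi)^2h^2$ and $\frac14(1-\pi)^2h^2$, up to $O(h^3)$. The negative extreme is attained by Gaussian covariates shared within groups of units. As $h\to1$, the estimator can be too small or too large by an arbitrary factor. Finally, with proportionally many Gaussian covariates and Poisson inclusion probabilities bounded away from zero, the estimator is asymptotically too large unless the limiting distribution of these probabilities is a point mass.
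\end{abstract}

\section{Introduction}

The usual variance estimators for the GREG are built from regression residuals. When the number of covariates $p$ is comparable with the sample size $n$, the residuals are too small and the calibration weights are highly variable. \citet{EDH} showed that the Taylor variance estimator is then biased downwards and the jackknife upwards. Their bias formulas involve the population average $\G$ of the $g$-weights, whose limit they left undetermined.

One remedy is to use cross-validated residuals \citep{OM,DGH}. \citet{BD} computed the limit of $\G$ for independent Gaussian covariates under Bernoulli sampling. They found that it matches the inflation of the leave-one-out (LOO) residuals exactly, so that the LOO variance estimator is asymptotically unbiased. They conjectured that the cancellation holds for other covariate distributions, and asked whether it survives unequal inclusion probabilities. Survey covariates are rarely independent Gaussian variables. It is therefore useful to know what causes the cancellation, and how large the bias can be without it.

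Related work does not settle these questions. \citet{ADHT} prove consistency of cross-fitted variance estimators when $p$ is fixed and the fitted predictions converge. In randomized experiments, \citet{LD} identify a leverage term in the bias of regression adjustment, and \citet{CMO} expand the mean of the HC3 variance estimator; both treat $p=o(n)$. Closest to our problem, \citet{NLLM} describe the expected inverse of a subsampled Gram matrix through a fixed-point equation in the leverages. They allow arbitrary rows, but need a sample size of order at least $p\log p$.

\paragraph{Contributions.}
We keep the model and the bias criterion of \citet{BD}. The first three results concern Bernoulli sampling with limiting rate in $(0,1)$ and leverages bounded by some $h<1$. Nothing else is assumed about the covariates.
\begin{enumerate}
\item The asymptotic bias is a difference of two explicit functions of the hat matrix (Result~\ref{res:formula}). In particular, asymptotically equal leverages imply unbiasedness, which proves the conjecture for all such covariates. This implication is false for a vanishing sampling rate.
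\item The relative bias is of second order in $h$ as $h\to0$. We determine the best constant on each side (Results~\ref{res:bounds} and~\ref{res:examples}). No other continuous leverage correction of the residuals improves the order.
\item The LOO estimator is not always conservative. It is too small when Gaussian covariates are shared within groups of equal size, by a factor that is unbounded as $h\to1$.
\end{enumerate}
We also answer the question on unequal probabilities. Under Poisson sampling the cancellation fails even for Gaussian covariates, and we give the limiting bias (Result~\ref{res:unequal}).

\paragraph{Outline.}
Section~\ref{sec:setup} fixes the framework. Section~\ref{sec:main} states the results, and Section~\ref{sec:final} describes what remains open. The proofs are in the Appendix.

\section{Basic setup}\label{sec:setup}

\subsection{Model-assisted estimation}

Each unit of $U=\{1,\dots,N\}$ has a vector $x_i\in\mathbb R^{p+1}$ with first coordinate $1$, and $t=\sum_{i\in U}x_i$. The sample $S$, of size $n$, is given by independent indicators $I_i$ with means $\pi_i$. The covariates and $p$ may change with $N$, which tends to infinity along any sequence of integers. The covariates are either deterministic or independent of $S$. Given the covariates and $S$,
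\[
y_i=x_i^\top\beta+\epsilon_i,
\]
with independent centered errors of known variance $\sigma^2>0$. Moments over the errors are written $\E_m$ and $\V_m$.

Put $A_\Pi=\sum_{i\in S}x_ix_i^\top/\pi_i$, $\widehat\beta=A_\Pi^{-1}\sum_{i\in S}x_iy_i/\pi_i$ and $\widehat\epsilon_i=y_i-x_i^\top\widehat\beta$. Because of the intercept, the GREG estimator of the population mean is $\widehat\mu_{greg}=t^\top\widehat\beta/N$. The hat matrix $H$ has entries $h_{ij}=x_i^\top A_\Pi^{-1}x_j/\pi_j$ for $i,j\in S$.

\subsection{The leave-one-out variance estimator}

Following \citet{EDH} and \citet{BD}, we include the model component $\sigma^2/N$ and study
\[
\widehat V_{loo}=\frac1{N^2}\sum_{i\in S}\frac{1-\pi_i}{\pi_i^2}\frac{\widehat\epsilon_i^{\,2}}{(1-h_{ii})^2}+\frac{\sigma^2}N,
\qquad
R_N=\frac{\E_m(\widehat V_{loo})}{\V_m(\widehat\mu_{greg})}.
\]
We call $R_N-1$ the relative bias. If all the $\pi_i$ equal $\pi_N$, then $H$ is an orthogonal projection and $\E_m(\widehat\epsilon_i^{\,2})=\sigma^2(1-h_{ii})$. In that case
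\begin{equation}\label{eq:ratio}
R_N=\frac{L_N}{\G},\qquad
L_N=\pi_N+\frac{1-\pi_N}{N\pi_N}\sum_{i\in S}\frac1{1-h_{ii}},\qquad
\G=\frac{t^\top A_\Pi^{-1}t}{N}.
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Regularity conditions and a bias formula}

Let $h\in(0,1)$. We use two conditions.
\begin{itemize}
\item[(B)] The design is Bernoulli, with $\pi_N\to\ps\in(0,1)$.
\item[(L$_h$)] For every $h'>h$, with probability tending to one, $A_\Pi$ is invertible and $\max_{i\in S}h_{ii}\le h'$.
\end{itemize}
Write $v(u)=\ps+(1-\ps)/(1-u)$. Let $q$ be the vector of leverage odds $q_i=h_{ii}/(1-h_{ii})$, $i\in S$, and let $\Omega_{ij}=(1-h_{ii})(1-h_{jj})-h_{ij}^2$. Define
\[
D_N=\frac{q^\top(I-H)q}{n},\qquad
\Gamma_N=\frac1n\sum_{i\ne j\in S}\frac{h_{ij}^3}{(1-h_{ii})(1-h_{jj})\max\{\Omega_{ij},(1-h)^2/2\}}.
\]
The proof shows that the truncation of $\Omega_{ij}$ affects only $\op(n)$ values of $i$.

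\begin{result}\label{res:formula}
Assume (B) and (L$_h$). Then $1-\op(1)\le\G=\Op(1)$ and
\[
R_N-1=(1-\ps)^2\,\frac{D_N-\Gamma_N}{\G}+\op(1).
\]
\end{result}
\begin{proof}See Appendix~\ref{pf:formula}.\end{proof}

The term $D_N$ is the mean squared residual from regressing the leverage odds on the covariates. It always pushes towards overestimation. The term $\Gamma_N$ comes from pairs of units that have a non-negligible effect on each other's fitted values.

\begin{corollary}\label{cor:universal}
Assume (B) and (L$_h$).
\begin{enumerate}
\item[(i)] If $\max_{i\in S}|h_{ii}-\ks|\pto0$ for a constant $\ks$, then $\G\pto v(\ks)$ and $R_N\pto1$.
\item[(ii)] If $\max_{i\ne j}|h_{ij}|\pto0$, then $R_N\ge1-\op(1)$. In this case $R_N\pto1$ if and only if $D_N\pto0$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{pf:formula}.\end{proof}

The hypothesis of (i) is Assumption (A2) of \citet{BD}, with $\ks=\lim p/n<1$. Their Corollary~1 uses normality only through (A2) and the limit of $\G$. Under (B) it therefore holds under (A2) alone, including its formulas for the two Taylor estimators. Lemma~\ref{lem:weighted}(a) verifies (A2) for i.i.d.\ symmetric sub-Gaussian entries when $0<\ks<1$. This covers the uniform covariates of their simulations.

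\begin{remark}
Part (i) is false if $\pi_N\to0$ and $N\pi_N\to\infty$. Start from Gaussian covariates, which satisfy (A2) by Lemma~1 of \citet{BD}, and replace the second coordinate of $x_1$ by $N^2$. With probability tending to one, unit $1$ is not sampled and $H$ is unchanged. However, $\G\ge t_2^2/\{N(A_\Pi)_{22}\}\pto\infty$, so $R_N\pto0$.
\end{remark}

\subsection{Bounds that hold for every population}

The next inequality is not an algebraic property of projections. A block-diagonal projection with constant blocks of size $1/h$ makes its left side equal to $h^2(1-h)$. The constant $4/27$ arises because (L$_h$) has to hold for a random sample.

\begin{lemma}\label{lem:cubic}
Assume (B) and (L$_h$). Then $n^{-1}\sum_{i\ne j\in S}|h_{ij}|^3\le\frac4{27}h^2+\op(1)$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:cubic}.\end{proof}

\begin{result}\label{res:bounds}
Assume (B) and (L$_h$). Up to $\op(1)$ terms,
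\[
-\frac4{27}\,\frac{(1-\ps)^2h^2}{(1-h)^4}\le R_N-1\le\Big(\frac14+2h\Big)\frac{(1-\ps)^2h^2}{(1-h)^4}
\qquad\text{and}\qquad
\frac1{v(h)}\le R_N\le v(h).
\]
\end{result}
\begin{proof}See Appendix~\ref{pf:bounds}.\end{proof}

\subsection{Extremal populations}

\begin{result}\label{res:examples}
Assume (B), fix $h\in(0,1)$ and put $\tau=h/(1-h)$. Let $z_1,\dots,z_J$ be independent $\mathcal N(0,I_p)$ vectors with average $\bar z$, where $J\to\infty$. Both populations below satisfy (L$_h$).
\begin{enumerate}
\item[(a)] \emph{Group-level covariates.} Fix $m\ge1$. Take $J$ groups of $m$ units, and give every unit of group $j$ the vector $(1,z_j)$. For $k'\sim Bin(m-1,\ps)$, put $Y_0=(1+\tau k')^{-1}$ and $Y_1=(1+\tau+\tau k')^{-1}$. Choose $p$ so that $p/(N\ps)\to\tau\E Y_1$. Then
\[
R_N\pto r_m(h):=\frac{\ps+(1-\ps)\,\E(Y_0/Y_1)}{\ps+(1-\ps)\,\E Y_0/\E Y_1},
\]
and $r_m(h)<1$ for every $m\ge2$.
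\item[(b)] \emph{Two strata.} Give $J$ units the vectors $(1,z_j)$, and $J$ further units the vector $(1,\bar z)$. Choose $p$ so that $p/J\to\ps h$. Then
\[
R_N\pto r^+(h):=1+\frac{(1-\ps)^2h^2}{4(1-h)(1-\ps h)}.
\]
\end{enumerate}
\end{result}
\begin{proof}See Appendix~\ref{pf:examples}.\end{proof}

Conditioning on typical values of the $z_j$ gives deterministic populations with the same limits. The case $m=1$ of (a) is the setting of \citet{BD}. For $m\ge2$, each unit still has standard Gaussian covariates, but they are recorded at the level of a household or an area. As an illustration, take $\ps=0.3$, $p/n\to0.3$ and $m=10$. Then $\tau\approx5.1$ and $r_m\approx1.42/1.70$, an underestimation of about $16\%$.

For fixed $\ps$, let $R^-(h)$ be the largest constant and $R^+(h)$ the smallest constant such that
\[
R^-(h)-\op(1)\le R_N\le R^+(h)+\op(1)
\]
for every sequence of populations and designs satisfying (B) and (L$_h$).

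\begin{corollary}\label{cor:sharp}
Fix $\ps\in(0,1)$. As $h\to0$,
\[
R^-(h)=1-\frac4{27}(1-\ps)^2h^2+O(h^3),\qquad
R^+(h)=1+\frac14(1-\ps)^2h^2+O(h^3).
\]
As $h\to1$, $R^+(h)$ is of exact order $(1-h)^{-1}$, and $1-h\le R^-(h)=O(1/|\log(1-h)|)$.
\end{corollary}
\begin{proof}See Appendix~\ref{pf:sharp}.\end{proof}

A different rescaling of the residuals by their leverages cannot remove the second-order term.

\begin{corollary}\label{cor:nogo}
Assume (B). Let $\varphi$ be continuous on $[0,1)$; it may depend on $\ps$, $h$ and $\lim p/n$. There is a population sequence satisfying (L$_h$) on which the estimator $N^{-2}\sum_{i\in S}\varphi(h_{ii})\widehat\epsilon_i^{\,2}+\sigma^2/N$ has limiting absolute relative bias at least
\[
\frac{r^+(h)-1}{r^+(h)+1}=\frac18(1-\ps)^2h^2+O(h^3).
\]
\end{corollary}
\begin{proof}See Appendix~\ref{pf:sharp}.\end{proof}

\subsection{Unequal inclusion probabilities}

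We now keep independent Gaussian covariates and change the design. Let $\Pi$ be a random variable with values in $[\pi_0,1]$, where $\pi_0>0$, and let $\ks\in(0,1)$. Define $\tau>0$ by $\E\{\tau\Pi/(\Pi+\tau)\}=\ks\E\Pi$, and put
\[
d=\frac{\Pi}{\Pi+\tau},\qquad
\zeta=\tau\frac{\E(d^2/\Pi)}{\E(d^2)},\qquad
c=\frac{\E(1-\Pi+\Pi d)}{\E d},\qquad
a=d\,(c-\Pi).
\]

\begin{result}\label{res:unequal}
Let $x_i=(1,z_i)$ with independent $z_i\sim\mathcal N(0,I_p)$. Consider Poisson sampling with deterministic $\pi_i\in[\pi_0,1]$ whose empirical distribution converges to the law of $\Pi$. Assume $p/\sum_{i\in U}\pi_i\to\ks\in(0,1)$. Then
\[
R_N\pto\frac{1+(1+\zeta)\,\E\{1-\Pi+(1-\Pi)^2/\Pi\}}{1+(1+\zeta)\,\E\{1-\Pi+a^2/\Pi\}}.
\]
The limit equals $1$ if $\Pi$ is constant and exceeds $1$ otherwise. For each $\ks$, it is unbounded as $\pi_0$ and the law of $\Pi$ vary.
\end{result}
\begin{proof}See Appendix~\ref{pf:unequal}.\end{proof}

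\section{Final remarks}\label{sec:final}

Under (B), the cancellation found by \citet{BD} follows from equal leverages and does not need normality. It can fail once either the leverages or the inclusion probabilities are unequal. When all leverages are small, the failure under (B) is mild for every population.

The order of the worst underestimation as $h\to1$ is not determined here, since Corollary~\ref{cor:sharp} leaves a gap between $1-h$ and $1/|\log(1-h)|$. Our proofs use independent inclusion indicators and do not cover fixed-size designs. All statements concern the ratio $R_N$ under the homoscedastic model. They make no claim about the design variance for a fixed vector of outcomes.

\appendix
\section{Additional notation}

Under (B) we write $\pi=\pi_N$, and use $n/(N\pi)\pto1$ without comment. The letter $C$ denotes constants that do not depend on $N$ or on the covariates. For $s\subset U$, let $s+i=s\cup\{i\}$ and $s-i=s\setminus\{i\}$.

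\paragraph{Linear algebra.}
When $A_s=\sum_{i\in s}x_ix_i^\top$ is invertible, put
\[
K^s_{ab}=x_a^\top A_s^{-1}x_b\quad(a,b\in U),\qquad
\gamma_a(s)=\sum_{b\in U}K^s_{ab},\qquad T(s)=t^\top A_s^{-1}t.
\]
Let $q_a(s)=K^{s-a}_{aa}$, with value $\infty$ if $A_{s-a}$ is singular. Both $q_a$ and $T$ are nonincreasing in $s$. We omit $s$ when $s=S$. Thus $h_{ij}=K_{ij}$ on $S$, $\G=\pi T/N$, and $q_i$ agrees with its earlier definition.

We have $\sum_{j\in s}K^s_{aj}K^s_{jb}=K^s_{ab}$, and the intercept gives $\sum_{j\in s}K^s_{aj}=1$. Hence
\begin{equation}\label{eq:gamma}
\sum_{i\in S}\gamma_i=N,\qquad \sum_{i\in S}\gamma_i^2=\sum_{i\in U}\gamma_i=T.
\end{equation}
In particular $T\ge N^2/n$, so $\G\ge1-\op(1)$. For $k\notin s$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
K^{s+k}_{ab}=K^s_{ab}-\frac{K^s_{ak}K^s_{kb}}{1+q_k(s)},\qquad K^s_{kb}=\{1+q_k(s)\}K^{s+k}_{kb}.
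\end{equation}

\paragraph{Regular samples.}
Fix $h'\in(h,1)$ with $(1-h')^2\ge(1-h)^2/2$, and put $Q=h'/(1-h')$. Call $s$ \emph{regular}, written $s\in\cR$, if $q_a(s)\le Q$ for all $a\in U$, sampled or not. Supersets of regular sets are regular. For regular $s$, the leverages are at most $h'$ and $|K^s_{ab}|\le Q$ for all $a,b$.

Let $S^\circ=\{i\in S:S-i\in\cR\}$. For $i\in S^\circ$ and $j\in S-i$, \eqref{eq:SM} gives $\Omega_{ij}=(1-h_{ii})(1-K^{S-i}_{jj})$. Therefore
\begin{equation}\label{eq:two}
\Omega_{ij}\ge(1-h')^2,\qquad q_j(S-i)-q_j=\frac{h_{ij}^2}{(1-h_{jj})\Omega_{ij}}.
\end{equation}

\paragraph{Changing indicators.}
For any $f\ge0$, independence of the indicators gives
\begin{equation}\label{eq:exchange}
\pi\,\E\sum_{i\notin S}f(S,i)=(1-\pi)\,\E\sum_{i\in S}f(S-i,i).
\end{equation}
A \emph{random pair} is a uniformly chosen ordered pair $(i,k)$ of distinct units, independent of everything else. We then write $S_0=S-i-k$. The laws of $(S_0,i,k)$ and $(S_0+k,i,k)$ have densities bounded by $C$ with respect to the law of $(S,i,k)$. Statements in probability about the last triple therefore transfer to the first two.

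\section{Proofs of the main results}

\subsection{Proof of Result~\ref{res:formula} and Corollary~\ref{cor:universal}}\label{pf:formula}

We use Lemma~\ref{lem:exchange} twice, each time to replace a sum over nonsampled units by a sum over the sample.

\textbf{Step 1: a first representation of $\G$.}
Let $\phi_i(s)=\gamma_i(s)$ for regular $s$, and $\phi_i(s)=0$ otherwise. For $i\in S^\circ$, \eqref{eq:SM} gives $\phi_i(S-i)=(1+q_i)\gamma_i$. So $\sum_{i\in S}\phi_i(S-i)^2\le(1+Q)^2T$. Since $T(S-i)\ge T$, \eqref{eq:exchange} yields
\[
\E\Big[1_{S\in\cR}\sum_{i\notin S}\frac{\gamma_i^2}{T}\Big]
=\frac{1-\pi}\pi\,\E\sum_{i\in S^\circ}\frac{\phi_i(S-i)^2}{T(S-i)}\le C.
\]
By Lemma~\ref{lem:regular}(a), $\sum_{i\in U}\gamma_i^2=\Op(T)$. By \eqref{eq:gamma}, $T^2\le N\sum_{i\in U}\gamma_i^2$. Hence $T=\Op(N)$ and $\G=\Op(1)$, and condition (i) of Lemma~\ref{lem:exchange} holds.

For a random pair, $S_0$ is regular with probability tending to one. In that case
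\[
|\phi_i(S_0+k)-\phi_i(S_0)|\le|K^{S_0}_{ik}|\,|\gamma_k(S_0)|.
\]
The first factor is $\op(1)$ by Lemma~\ref{lem:regular}(c). The second is $\Op(1)$ by the bound just proved. Thus condition (ii) holds, and
\[
\pi\sum_{i\notin S}\gamma_i=(1-\pi)\sum_{i\in S^\circ}(1+q_i)\gamma_i+\op(N).
\]
By Lemma~\ref{lem:regular}(b) and the Cauchy--Schwarz inequality, $S^\circ$ may be replaced by $S$. Adding $\pi\sum_{i\in S}\gamma_i$ gives
\begin{equation}\label{eq:first}
\G=1+\frac{1-\pi}N\sum_{i\in S}q_i\gamma_i+\op(1)=\frac1N\sum_{i\in S}v(h_{ii})\gamma_i+\op(1).
\end{equation}

\textbf{Step 2: the second family of functions.}
Now let $\phi_i(s)=\sum_{j\in s}K^s_{ij}q_j(s)$ for regular $s$, and $\phi_i(s)=0$ otherwise. When $S$ is regular, $H\one=\one$ gives
\begin{equation}\label{eq:split}
\sum_{j\in S}q_j\gamma_j=\sum_{j\in S}q_j+\sum_{i\notin S}\phi_i(S).
\end{equation}
Let $c_i$ be the sum over $j$ in the definition of $\Gamma_N$, so that $n\Gamma_N=\sum_{i\in S}c_i$. For $i\in S$, put
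\[
f_i=q_i-(1+q_i)\{(I-H)q\}_i+c_i.
\]
For $i\in S^\circ$, \eqref{eq:SM} and \eqref{eq:two} show that
\[
\phi_i(S-i)=(1+q_i)\sum_{j\in S-i}h_{ij}\,q_j(S-i)=(1+q_i)\sum_{j\in S-i}h_{ij}q_j+c_i=f_i.
\]
For regular $S$ we have $|c_i|\le C\sum_jh_{ij}^2\le C$ and $\|(I-H)q\|^2\le Q^2n$. Thus $\sum_{i\in S}f_i^2\le CN$. By \eqref{eq:exchange}, $\E\sum_{i\in U}\phi_i(S-i)^2\le CN$, which gives condition (i).

For condition (ii), take a random pair with $S_0$ regular, and write $S_1=S_0+k$. By \eqref{eq:SM},
\[
\phi_i(S_1)-\phi_i(S_0)=K^{S_0}_{ik}\,\frac{q_k(S_0)-\phi_k(S_0)}{1+q_k(S_0)}+\sum_{j\in S_0}K^{S_1}_{ij}\{q_j(S_1)-q_j(S_0)\}.
\]
The first term is $\op(1)$, as in Step 1. By \eqref{eq:two}, the second is at most $C\sum_{j\in S_1}|K^{S_1}_{ij}|(K^{S_1}_{jk})^2$ in absolute value. Since $k\in S_1$, the expectation of this bound on $\{S_1\in\cR\}$ is at most
\[
\frac C{N^2}\,\E\Big[1_{S\in\cR}\sum_{i\in U}\sum_{j,k\in S}|K_{ij}|K_{jk}^2\Big]
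\le\frac C{N^2}\,\E\Big[1_{S\in\cR}\sum_{i,j\in U}|K_{ij}|\Big]=O(N^{-1/2}).
\]
The last step uses Lemma~\ref{lem:regular}(c). So condition (ii) holds.

\textbf{Step 3: conclusion.}
Since $\one^\top(I-H)=0$, we have $\sum_{i\in S}f_i=\sum_{i\in S}q_i-n(D_N-\Gamma_N)$. The terms with $i\notin S^\circ$ again contribute $\op(N)$. Lemma~\ref{lem:exchange} and \eqref{eq:split} give
\[
\pi\sum_{i\in S}q_i\gamma_i=\sum_{i\in S}q_i-(1-\pi)n(D_N-\Gamma_N)+\op(N).
\]
Substitute this into \eqref{eq:first}. Both $D_N$ and $\Gamma_N$ are bounded for regular $S$, so
\[
\G=L_N-(1-\ps)^2(D_N-\Gamma_N)+\op(1).
\]
Result~\ref{res:formula} now follows from \eqref{eq:ratio}.

For Corollary~\ref{cor:universal}(i), use the last expression in \eqref{eq:first}, with $\sum_S\gamma_i=N$ and $\sum_S|\gamma_i|\le\sqrt{nT}=\Op(N)$. This gives $\G\pto v(\ks)$, which is also the limit of $L_N$. For (ii), note that $D_N\ge0$ and that $|\Gamma_N|\le C\max_{i\ne j}|h_{ij}|$ for regular $S$. \qed

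\subsection{Proof of Result~\ref{res:bounds}}\label{pf:bounds}

All inequalities below hold up to $\op(1)$, after letting $h'\downarrow h$. The terms of $\Gamma_N$ with $i\notin S^\circ$ are negligible. By \eqref{eq:two}, the other denominators lie in $[(1-h')^4,1]$. Lemma~\ref{lem:cubic} gives $\Gamma_N\le\frac4{27}h^2(1-h)^{-4}$. Since $D_N\ge0$ and $\G\ge1$, the first lower bound follows.

By the Schur product theorem, $(h_{ij}^3)_{i,j\in S}$ is positive semidefinite. Hence $\sum_{i\ne j}h_{ij}^3\ge-\sum_ih_{ii}^3$, and
\[
\Gamma_N\ge-h^3-\{(1-h)^{-4}-1\}\tfrac4{27}h^2\ge-2h^3(1-h)^{-4}.
\]
Because of the intercept, $D_N$ is at most the empirical variance of the $q_i\in[0,Q]$. Thus $D_N\le h^2/\{4(1-h)^2\}$, and the first upper bound follows.

Finally, $R_N\le L_N\le v(h)$. The Cauchy--Schwarz inequality in \eqref{eq:first}, with \eqref{eq:gamma}, gives $\G\le n^{-1}\sum_Sv(h_{ii})^2\le v(h)L_N$. \qed

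\subsection{Proof of Result~\ref{res:examples}}\label{pf:examples}

\textbf{(a)} Let $w_j$ be the number of sampled units in group $j$, let $\mathbf w=(w_j)$, and let $w\sim Bin(m,\ps)$. Put $\alpha=\E\{\tau w/(1+\tau w)\}$. The identity $\E\{wf(w)\}=m\ps\E f(k'+1)$, and conditioning on one Bernoulli trial, give
\[
\alpha=m\ps\tau\E Y_1,\qquad 1-\alpha=(1-\ps)\E Y_0+\ps\E Y_1.
\]
Thus $p/J\to\alpha$, and Lemma~\ref{lem:weighted} applies with this $\tau$. A sampled unit of group $j$ has leverage $\tau/(1+\tau w_j)+\op(1)$, uniformly, and $w_j\ge1$. This proves (L$_h$) and
\[
L_N\pto\ps+(1-\ps)\E(Y_0/Y_1).
\]
With $\Psi$ as in Lemma~\ref{lem:weighted}, block inversion gives
\[
T=m^2\one^\top\Psi\one+\frac{(N-m\one^\top\Psi\mathbf w)^2}{n-\mathbf w^\top\Psi\mathbf w}.
\]
By parts (a) and (b) of that lemma,
\[
\frac{\one^\top\Psi\one}J\pto\tau(1-\alpha),\qquad
\frac{\one^\top\Psi\mathbf w}J\pto\alpha,\qquad
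\frac{n-\mathbf w^\top\Psi\mathbf w}J\pto\frac\alpha\tau.
\]
Therefore
\begin{equation}\label{eq:groupG}
\G\pto\frac{\ps m\tau(1-\alpha)}\alpha=\ps+(1-\ps)\frac{\E Y_0}{\E Y_1}.
\end{equation}
Since $Y_0/Y_1=1+\tau Y_0$,
\begin{equation}\label{eq:cov}
\frac{\E Y_0}{\E Y_1}-\E\frac{Y_0}{Y_1}=\frac{\tau\Cov(Y_0,Y_1)}{\E Y_1}.
\end{equation}
Both $Y_0$ and $Y_1$ are strictly decreasing in $k'$. The covariance is therefore positive for $m\ge2$.

\textbf{(b)} Use subscripts $1$ and $2$ for the strata, and write $v=v(h)$. The first stratum alone is case (a) with $m=1$. Its leverages tend uniformly to $h$, and $\pi T_1/J\pto v$. For the whole population, $t=2t_1$ and $A_S=A_1+n_2t_1t_1^\top/J^2$. Hence
\[
T=\frac{4T_1}{1+n_2T_1/J^2},\qquad \G\pto\frac{2v}{1+v}.
\]
The $n_2$ identical sampled units have leverage at most $1/n_2$ each. Adding them can only lower the other leverages. The total decrease is at most $1$, because the trace of the hat matrix stays equal to $p+1$. So (L$_h$) holds and $L_N\pto(1+v)/2$. The ratio tends to $(1+v)^2/(4v)=r^+(h)$. \qed

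\subsection{Proof of Corollaries~\ref{cor:sharp} and~\ref{cor:nogo}}\label{pf:sharp}

The claims about $R^+$ follow from Results~\ref{res:bounds} and~\ref{res:examples}(b). The lower bounds on $R^-$ follow from Result~\ref{res:bounds}. It remains to choose $m$ in Result~\ref{res:examples}(a).

As $h\to0$, take $m=\lceil1/(2\ps\tau)\rceil$. The bounded variable $\tau k'$ has mean $\frac12+O(\tau)$ and variance $\frac12(1-\ps)\tau+O(\tau^2)$. Its third and fourth central moments are $O(\tau^2)$. A Taylor expansion about the mean gives
\[
\E Y_1=\tfrac23+O(\tau),\qquad \Cov(Y_0,Y_1)=\big(\tfrac23\big)^4\,\tfrac12(1-\ps)\tau+O(\tau^2).
\]
The denominator of $r_m$ is $1+O(\tau)$. By \eqref{eq:cov}, $r_m(h)=1-\frac4{27}(1-\ps)^2h^2+O(h^3)$.

As $h\to1$, take $m=\lfloor\log\tau/|\log(1-\ps)|\rfloor$. Then $\tau(1-\alpha)\ge\tau(1-\ps)^m\ge1$. The numerator of $r_m$ is
\[
1+(1-\ps)\tau\E Y_0\le1+\tau(1-\alpha)\le2\tau(1-\alpha).
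\]
By \eqref{eq:groupG}, $r_m(h)\le2/(\ps m)$. This proves Corollary~\ref{cor:sharp}.

For Corollary~\ref{cor:nogo}, compare population (b) with the same population after adding the stratum indicator as a covariate. The regression then splits by stratum, so $T=T_1+J^2/n_2$ and $\G\pto(1+v)/2$. Both populations satisfy (L$_h$). In both, the empirical distribution of the leverages tends to the uniform distribution on $\{0,h\}$. So $N$ times the model expectation of the estimator has the same limit in both, while the limiting variances differ by the factor $r^+(h)$. The two bias ratios thus tend to $x$ and $r^+x$ for some $x$. Finally, $\max(|x-1|,|r^+x-1|)\ge(r^+-1)/(r^++1)$. \qed

\subsection{Proof of Result~\ref{res:unequal}}\label{pf:unequal}

Apply Lemma~\ref{lem:weighted} with $J=N$ and $w_i=I_i/\pi_i$. Its constants $\tau$ and $\zeta$ are those of the statement. Restrict $Z$ and $\mathbf w$ to $S$. Put $W=\mathrm{diag}(\mathbf w)$, $M=I-ZB^{-1}Z^\top W$ and $d_i=\pi_i/(\pi_i+\tau)$. For $j\ne i$ we have $M_{ij}=-M_{ii}w_jz_i^\top B_{(i)}^{-1}z_j$. Hence, uniformly on $S$,
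\[
M_{ii}=d_i+\op(1),\qquad 1-h_{ii}=d_i+\op(1),\qquad (MM^\top)_{ii}=(1+\zeta)d_i^2+\op(1).
\]
Lemma~\ref{lem:weighted}(b) applies to $M$ and $MM^\top$, extended by zeros. In particular, $\mathbf w^\top M\one/N\pto\E d$.

\textbf{The estimator.}
The fitted intercept is $b^\top y$, where $b=M^\top\mathbf w/(\mathbf w^\top M\one)$. The residual vector is $M(I-\one b^\top)y$. Since $\|\one b^\top\|_F=\Op(1)$, this matrix differs from $M$ by $\Op(1)$ in Frobenius norm. It follows that
\[
N\E_m(\widehat V_{loo})/\sigma^2\pto1+(1+\zeta)\E\{(1-\Pi)/\Pi\},
\]
which is the stated numerator.

\textbf{The variance.}
The fitted slopes are $\Theta y$, where $\Theta=B^{-1}Z^\top W(I-\one b^\top)$. We have $\|\Theta\|=\Op(N^{-1/2})$ and $\|\Theta\|_F^2=\tr F+\op(1)\pto\zeta$. Summing fitted values over $S$ and its complement gives $N\widehat\mu_{greg}=\gamma^\top y$, where
\[
\gamma=\one+M^\top(c_N\mathbf w-\one)+\Theta^\top u,\qquad
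u=\sum_{i\notin S}z_i,\qquad
c_N=\frac{N-n+\one^\top M\one}{\mathbf w^\top M\one}\pto c.
\]
Given the sample and its covariates, $u\sim\mathcal N(0,(N-n)I_p)$. So $\|\Theta^\top u\|^2/N\pto\zeta\E(1-\Pi)$, and the cross terms involving $u$ are $\Op(\sqrt N)$. Applying Lemma~\ref{lem:weighted}(b) to the other terms,
\[
\frac{N\V_m(\widehat\mu_{greg})}{\sigma^2}=\frac{\|\gamma\|^2}N\pto\E\Pi+2\E a+(1+\zeta)\E\frac{a^2}\Pi+\zeta\E(1-\Pi).
\]
By the definition of $c$, $\E a=\E(1-\Pi)$. This gives the stated denominator.

\textbf{The sign.}
The numerator minus the denominator equals $(1+\zeta)\E(f_1f_2)$, where
\[
f_1=1-\Pi-a=\frac{\tau(c+\tau)}{\Pi+\tau}-(c+\tau-1),\qquad
f_2=\frac{1-\Pi+a}\Pi=\frac1\Pi+\frac{c+\tau}{\Pi+\tau}-2.
\]
Both are strictly decreasing in $\Pi$, and $\E f_1=0$. Hence $\E(f_1f_2)\ge0$, with equality exactly when $\Pi$ is constant.

\textbf{Unboundedness.}
Let $\Pi$ be uniform on $\{\pi_0,1/2\}$, and let $\pi_0\to0$. The equation for $\tau$ gives $\ks/4\le\tau\le\ks/(1-\ks)$. Also $c\le1/\E d\le4(1+\tau)$. So $a^2/\Pi$ stays bounded, while $\E\{(1-\Pi)^2/\Pi\}\to\infty$. Since $\zeta\ge0$, the limit diverges. \qed

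\section{Proof of Lemma~\ref{lem:cubic}}\label{pf:cubic}

Fix $\delta\in(0,1)$. For $i\in s$, let $B_i(s)=\{j\in s-i:|K^s_{ij}|\ge\delta\}$. This relation between $i$ and $j$ is symmetric, and $|B_i(s)|\le\delta^{-2}$.

\textbf{Step 1: $S\setminus B_i$ is regular for all but $\op(N)$ units $i\in S$.}
The set $B_i$ depends on the sample, so we use a counting argument. Let $\rho_a(s)=\sum_{b\in U}(K^s_{ab})^2$, and fix $\Lambda>0$. Call $(s,i)$ \emph{bad} if
\[
s\in\cR,\qquad i\in s,\qquad s\setminus B_i(s)\notin\cR,\qquad \rho_a(s)\le\Lambda\ \text{ for all }a\in B_i(s)+i.
\]
Each unit belongs to at most $1+\delta^{-2}$ of the sets $B_i+i$. By Lemma~\ref{lem:regular}(c), the expected number of $i\in S$ that violate the last condition, on $\{S\in\cR\}$, is at most $C(1+\delta^{-2})N/\Lambda$. It therefore suffices to show that, for fixed $\Lambda$, the expected number of bad pairs $(S,i)$ is $o(N)$.

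Given a bad pair, delete the elements of $B_i(s)$ in increasing order, and stop just before regularity is lost. This produces $D\subset B_i(s)$ and $j\in B_i(s)\setminus D$ such that $s'=s\setminus D$ is regular and $s'-j$ is not. We claim that the map $(s,i)\mapsto(s',j)$ is at most $C$-to-one, with $C$ depending only on $\delta$, $\Lambda$ and $Q$.

Put $V=D\cup\{i,j\}$, so that $|V|\le1+\delta^{-2}$. Let $P_D$ be the coordinate projection on $D$. The resolvent identity reads
\begin{equation}\label{eq:resolvent}
K^{s'}=K^s+K^{s'}P_DK^s.
\end{equation}
The entries of $K^{s'}$ are bounded by $Q$. Hence $\rho_a(s')\le\Lambda':=(1+Q\delta^{-2})^2\Lambda$ for $a\in V$.

Restricting \eqref{eq:resolvent} to $V\times V$ gives $K^s_V=g(K^{s'}_V)$, where $g(Y)=(I+YP_D)^{-1}Y$. The map $g$ is uniformly continuous on the compact set of positive semidefinite matrices with diagonal at most $Q$. It also preserves block-diagonal structure. Setting the off-diagonal blocks of such a matrix to zero keeps it in this set. Consequently there is $\eta=\eta(\delta,Q)>0$ with the following property. If all entries of $K^{s'}_V$ across a bipartition of $V$ are below $\eta$ in absolute value, then those of $K^s_V$ are below $\delta$.

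No such bipartition exists, because $|K^s_{ia}|\ge\delta$ for every $a\in V-i$. So $V$ is connected in the graph with vertices $\{a:\rho_a(s')\le\Lambda'\}$ and edges $\{ab:|K^{s'}_{ab}|\ge\eta\}$. This graph is determined by $s'$, and its degrees are at most $\Lambda'/\eta^2$. It has a bounded number of connected sets of size at most $1+\delta^{-2}$ that contain $j$. Such a set $V$ and a choice of $i\in V$ determine $D$ and $s$. This proves the claim.

Since $|D|\le\delta^{-2}$, we also have $\P(S=s)\le C\,\P(S=s')$. The expected number of bad pairs is thus at most $C\,\E|S\setminus S^\circ|$. This is $o(N)$ by Lemma~\ref{lem:regular}(b).

\textbf{Step 2: the inequality.}
Suppose that $S\setminus B_i$ is regular, and put $\theta=A_S^{-1}x_i$. By the Cauchy--Schwarz inequality,
\[
h_{ii}^2=(x_i^\top\theta)^2\le K^{S\setminus B_i}_{ii}\;\theta^\top A_{S\setminus B_i}\theta\le h'\Big(h_{ii}-\sum_{j\in B_i}h_{ij}^2\Big).
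\]
Hence $\sum_{j\in B_i}h_{ij}^2\le h_{ii}(1-h_{ii}/h')$. Using $|h_{ij}|\le(h_{ii}+h_{jj})/2$, symmetry and Step 1,
\[
\sum_{i\ne j}|h_{ij}|^3\le\delta n+\sum_{i\in S}h_{ii}\sum_{j\in B_i}h_{ij}^2
\le\delta n+n\max_{0\le u\le h'}u^2(1-u/h')+\op(N).
\]
The maximum is $4h'^2/27$. Let $\delta\downarrow0$ and $h'\downarrow h$. \qed

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:regular}
Assume (B) and (L$_h$). Then (a) $\P(S\in\cR)\to1$; (b) $\E|S\setminus S^\circ|=o(N)$; and (c) $\E[1_{S\in\cR}\sum_{b\in U}K_{ab}^2]\le C$ for every $a\in U$.
\end{lemma}
\begin{proof}
(a) Fix the covariates. Let $\mathcal G$ be the family of sets $s$ with $A_s$ invertible and all leverages at most $h'$. For $s\in\mathcal G\setminus\cR$, choose $j\notin s$ with $q_j(s)>Q$. In $s+j$, the unit $j$ is the only one with leverage above $h'$. So $s\mapsto s+j$ is injective, with values outside $\mathcal G$. It follows that
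\[
\P(S\in\mathcal G\setminus\cR)\le\frac{1-\pi}{\pi}\,\P(S\notin\mathcal G)\to0.
\]

(b) Apply \eqref{eq:exchange} to $f(s,i)=1_{s\notin\cR}$.

(c) For regular $S$, $\sum_{b\in S}K_{ab}^2=K_{aa}\le Q$. By \eqref{eq:exchange} and \eqref{eq:SM},
\[
\E\Big[1_{S\in\cR}\sum_{b\notin S}K_{ab}^2\Big]=\frac{1-\pi}\pi\,\E\sum_{b\in S^\circ}(1+q_b)^2K_{ab}^2\le C.\qedhere
\]
\end{proof}

The next proof is the second-moment stability argument familiar from leave-one-out error estimation \citep{RW}.

\begin{lemma}\label{lem:exchange}
Assume (B). Let $\phi_i(s)$, defined for $i\notin s$, satisfy
\begin{enumerate}
\item[(i)] $\sum_{i\in U}\phi_i(S-i)^2=\Op(N)$;
\item[(ii)] $\phi_i(S_0+k)-\phi_i(S_0)\pto0$ for a random pair $(i,k)$.
\end{enumerate}
Then $\pi\sum_{i\notin S}\phi_i(S)=(1-\pi)\sum_{i\in S}\phi_i(S-i)+\op(N)$.
\end{lemma}
\begin{proof}
With $\xi_i=I_i-\pi$, we must show that $N^{-1}\sum_{i\in U}\xi_i\phi_i(S-i)\pto0$. Truncating $\phi_i$ to $[-\ell,\ell]$ preserves (ii). It changes this average by at most $(N\ell)^{-1}\sum_i\phi_i(S-i)^2$. By (i), we may therefore assume $|\phi_i|\le\ell$.

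The second moment of the average is then at most
\[
\ell^2/N+\big|\E\{\xi_i\xi_k\phi_i(S-i)\phi_k(S-k)\}\big|,
\]
where $(i,k)$ is a random pair. By (ii) and bounded convergence, replacing both arguments by $S_0$ changes the expectation by $o(1)$. The resulting expectation is zero, because $\xi_i$ and $\xi_k$ are centered and independent of each other and of $S_0$.
\end{proof}

The last lemma collects standard random matrix facts. The fixed-point argument goes back to \citet{SB}. A subscript $(j)$ means that row $j$ is omitted.

\begin{lemma}\label{lem:weighted}
Let $Z$ be a $J\times p$ matrix with rows $z_j$ and i.i.d.\ entries from a fixed symmetric sub-Gaussian law of variance one. Let $\mathbf w=(w_j)$ be independent of $Z$, with entries in $\{0\}\cup[1,C]$. Suppose that the empirical law of the $w_j$ converges in probability to the law of a variable $w$, and that $p/J\to\alpha\in(0,\P(w>0))$. Define $\tau>0$ by $\E\{\tau w/(1+\tau w)\}=\alpha$, and put
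\[
B=\sum_jw_jz_jz_j^\top,\qquad \Psi=ZB^{-1}Z^\top,\qquad F=B^{-1}\Big(\sum_jw_j^2z_jz_j^\top\Big)B^{-1}.
\]
Then $\|Z\|^2=\Op(J)$, $\|B^{-1}\|=\Op(1/J)$, and the following hold.
\begin{enumerate}
\item[(a)] $\max_j|\Psi_{jj}-\tau/(1+\tau w_j)|\pto0$. The same holds when an intercept is appended to $Z$.
\item[(b)] Let $\Phi=\Phi(Z,\mathbf w)$ be a $J\times J$ matrix with $\|\Phi\|=\Op(1)$. Suppose that $\Phi(\Sigma Z,\mathbf w)=\Sigma\Phi\Sigma$ for all diagonal sign matrices $\Sigma$. If the vectors $e,f$ have bounded entries and depend only on $\mathbf w$, then $e^\top\Phi f=\sum_je_jf_j\Phi_{jj}+\Op(\sqrt J)$.
\item[(c)] $\tr F\pto\zeta$ and $\max_j|z_j^\top F_{(j)}z_j-\zeta|\pto0$, where
\[
\zeta=\tau\,\frac{\E\{w^2(1+\tau w)^{-2}\}}{\E\{w(1+\tau w)^{-2}\}}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We use two published bounds. First, let a $k\times p$ matrix have such entries, with $p/k$ bounded away from $1$ from below. Its singular values then lie in $[c_0\sqrt k,C\sqrt k]$ with probability at least $1-Ce^{-c_0k}$, for some $c_0>0$ \citep{RV09}. Second, for a deterministic matrix $G$, the Hanson--Wright inequality \citep{RV13} states that
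\[
\P(|z_j^\top Gz_j-\tr G|>u)\le2\exp\{-c_0\min(u^2/\|G\|_F^2,\,u/\|G\|)\}.
\]

The first bound and a union bound give the stated norms and $\max_j\|B_{(j)}^{-1}\|=\Op(1/J)$. Let $G$ be any of $B^{-1}$, $JB^{-2}$ and $F$. Then $G_{(j)}$ is independent of $z_j$ and has norm $\Op(1/J)$, uniformly in $j$. Moreover, $G-G_{(j)}$ has rank at most $3$. The second bound and a union bound give
\begin{equation}\label{eq:HW}
\max_j|z_j^\top G_{(j)}z_j-\tr G|\pto0.
\end{equation}

Put $\tau_J=\tr B^{-1}$. By \eqref{eq:HW} and the Sherman--Morrison formula, $\Psi_{jj}=\tau_J/(1+\tau_Jw_j)+\op(1)$ uniformly. The identity $\sum_jw_j\Psi_{jj}=p$ and strict monotonicity force $\tau_J\pto\tau$. This proves (a) without the intercept.

Likewise, $Jz_j^\top B^{-2}z_j=J\tr(B^{-2})(1+\tau w_j)^{-2}+\op(1)$ uniformly. Insert this into
\[
\tr B^{-1}=\sum_jw_jz_j^\top B^{-2}z_j,\qquad \tr F=\sum_jw_j^2z_j^\top B^{-2}z_j.
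\]
Taking the ratio and using \eqref{eq:HW} proves (c).

For (b), multiply the rows of $Z$ by independent random signs, which preserves its law. Over these signs, the off-diagonal part of $e^\top\Phi f$ has mean zero and variance at most $C\|\Phi\|_F^2=\Op(J)$.

Finally, let $u=Z^\top\mathbf w$. Appending the intercept increases $\Psi_{jj}$ by
\[
\frac{(1-z_j^\top B^{-1}u)^2}{\one^\top\mathbf w-\mathbf w^\top\Psi\mathbf w}.
\]
By (b), the denominator is $J\alpha/\tau+\op(J)$. By the Sherman--Morrison formula, the numerator is at most $(1-z_j^\top B_{(j)}^{-1}u_{(j)})^2$. The vector $B_{(j)}^{-1}u_{(j)}$ is independent of $z_j$ and has norm $\Op(1)$, uniformly in $j$. A sub-Gaussian union bound shows that the increase is $\Op(\log J/J)$ uniformly.
\end{proof}

\end{document}
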